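# Critical Steps Generalize: Learning to Reason from Õ(d√H) Verified Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided Pivotal Optimization (GPO) spends extra rollouts to locate the critical steps of a reasoning trajectory, and obtains higher test accuracy from the same training problems. We prove that critical steps can reduce the number of training problems by a factor polynomial in the horizon. Consider trajectories of length $H$ and a policy class of VC dimension $d$ containing a policy that takes the better action at every critical step. We do not assume that rewards, values, or the locations of critical steps are learnable. Learning from the outcomes of the class's trajectories can require $\Omega(dH/\epsilon)$ verified problems for error $\epsilon$. We give a variant of GPO that needs only $\tilde O(d\sqrt H/\epsilon)$, for every such class, with polynomially many rollouts. The result extends to arbitrary reasoning segments and to misspecified classes. The main ingredient is an exponentially tilted reset distribution that corrects the policy while depending very little on any single verifier. Adding the observed critical steps directly to the training set can fail with nearly $H$ problems.

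## 1 Introduction

Reinforcement learning with verifiable rewards consumes rollouts and verified problems. A rollout costs computation. A verified problem needs a gold answer or a test suite, and such problems can be scarce. The AIME experiments of Yu et al. [1] use 903 of them over several epochs.

Their method, GPO, estimates the advantage of each step by Monte Carlo (MC) rollouts, resets at a critical step, and trains from there. It outperforms whole-trajectory training on held-out problems. Its analysis samples fresh trajectories in every iteration, and so leaves open the question that the experiments raise: **does learning from critical steps generalize from fewer problems?**

Step-level labels are known to help when a teacher demonstrates one complete trace per problem [5, 6, 7]. Critical steps give much less information. Where both actions are equally good, there is no label. The learner's own choices at these steps determine which critical steps it meets later. Those choices can carry $H$ bits about the training set, so a trajectory can be safe on every training problem and unsafe on new ones. Labelling every prefix removes this difficulty, but there are about $2^H$ prefixes per problem.

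To our knowledge, no bound sublinear in $H$ was known for general VC classes in this setting with polynomially many rollouts. Our contributions are as follows.

- **Stable GPO.** We introduce S-GPO, which draws reset states from a maximum-entropy approximation to the observed mistakes.
- **Generalization guarantee.** With $\tilde O(d\sqrt H/\epsilon)$ verified problems, S-GPO solves in one attempt the problems that the base policy solves with probability at least $p$, apart from probability $\epsilon$. Its rollout cost is polynomial in $d$, $H$, $1/p$ and $1/\epsilon$.
- **Reasoning segments.** The same bound holds for step-level preference models over an arbitrary action space.
- **Lower bounds.** Learning from the outcomes of the class's trajectories needs $\Omega(dH/\epsilon)$ problems in the worst case. So does returning a single member of the class. Majority voting over directly aggregated critical steps needs $\Omega(H/\log H)$ problems already for $d=2$.

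## 2 Related Work

**Critical Steps and Resets.** The setting, and the idea of an exponentially tilted reset distribution, come from GPO [1]. Setlur et al. [2] report gains in data efficiency from per-step credit. Samanta et al. [3] prove that an oracle for improvable states helps one iteration of conservative policy iteration, assuming a realizable value class. Jia et al. [4] show that, under coverage assumptions, outcome supervision is no harder than process supervision up to polynomial factors in $H$. Our result concerns such a factor and uses no value class.

**Sample Complexity of Reasoning.** Counting behaviors on trajectory trees gives bounds of order $dH$ for policy search [9]. Joshi et al. [5] show that this order is necessary for learning from final answers, whereas complete traces give logarithmic dependence on $H$. Later work removes that logarithm [6, 7]. Rajaraman et al. [8] study verifier-based learning under sequence-level coverage. We only require the base policy to find *some* correct solution. It may give the target policy's trace probability $2^{-H}$.

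**Robust Learning.** Being correct at all critical states of a problem resembles being correct on a perturbation set. Robust learning can require leaving the hypothesis class [10], and our single-model lower bound adapts that idea. Bagging achieves sample complexity linear in $d$, given an oracle that fits entire perturbation sets [12]. With only an imperfect search for mistakes, Montasser et al. [11] give a bound linear in the Littlestone dimension, which can be of order $dH$ here.

**Adaptive Data Analysis.** Reusing a sample through stable interactions is due to Dwork et al. [13]. We use the average leave-one-out KL stability of Feldman and Steinke [14]. Unverified prompts play the role of the public data in Bassily et al. [15]. Our selection rule is a regularized maximum-entropy estimate in the sense of Dudík et al. [16], and our policy update is weighted majority [17]. We combine these ideas in an on-policy loop. The dependence on $d$ comes from a stability bound for a single sampled reset state (Lemma 2).

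## 3 Preliminaries

**Problem setting.** A *task* is a prompt $x$ together with a verifier $r:\{0,1\}^H\to\{0,1\}$. Tasks are drawn independently from an unknown distribution. A state is a prefix $s=(x,y_0,\dots,y_{h-1})$ with $h<H$, and an action appends one bit. Section 5.2 treats general actions.

The objective $J(\pi)$ is the probability that $\pi$ earns reward 1 on a fresh task, seeing only its prompt. The learner may call the verifiers of $n$ training tasks. An *unverified prompt* is drawn in the same way but comes without its verifier.

**Critical steps.** Let $Q$, $V$ and $A=Q-V$ be the action-value, value and advantage functions of a base policy $\pi_{\rm ref}$ on a given task. Define

$$\Delta(s)=A(s,1)-A(s,0).$$

Fix $p\in(0,1]$ and let $\delta=p/(4H)$. A state is *critical* if $|\Delta(s)|>\delta$. A deterministic policy *respects* a task if it takes the action with larger advantage at every critical state. Our benchmark is

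$$J_p=\Pr[V(x)\ge p],$$

the fraction of tasks that the base policy solves with probability at least $p$.

**Policy class.** The class $\Pi$ consists of maps from states to $\{0,1\}$ and has VC dimension at most $d$, where $d\ge1$. By Sauer's lemma, it has at most $(M+1)^d$ restrictions to any $M$ states. We make the usual measurability assumptions. The notation $\tilde O$ hides logarithms of $d,H,1/p$ and $1/\epsilon$.

## 4 Method

S-GPO works with a pool of prompts $x_1,\dots,x_N$, of which those indexed by $S\subseteq[N]$ are verified. It maintains a weighted vote over a finite set $\mathcal C\subseteq\Pi$, with $\log_2|\mathcal C|\le L$.

**Identifying Mistakes via Advantage.** At a state of a verified task, estimate $\Delta(s)$ using

$$m=\left\lceil\delta^{-2}\ln(2^{H+1}n)\right\rceil$$

base-policy rollouts after each action. Label the state 1 if the estimate exceeds $2\delta$, label it 0 if the estimate is below $-2\delta$, and otherwise leave it unlabelled. Estimates are computed when first needed and then cached.

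A policy *errs* on a task if it contradicts a label along its own trajectory.

**Selecting the Reset State.** Let $g$ be the current vote, and let $z_{ih}$ be the $h$-th state it visits on $x_i$. The possible selections are

$$\Omega=([N]\times[H])\cup\{\bot\},$$

where $\bot$ means that no update is made. Set

$$\gamma=20\ln|\Omega|,\qquad \beta=d\gamma,\qquad T=\lceil20L+200\ln N\rceil,\qquad k=\tfrac14\gamma\sqrt{dT}.$$

Let $F\subseteq S$ index the verified tasks on which $g$ errs, and let $h_i$ be the position of the first mistake on task $i$. Writing $e_\omega$ for a point mass, summarize the mistakes by

$$\nu=\frac{k\,e_\bot+\sum_{i\in F}e_{(i,h_i)}}{k+|F|}.\tag{1}$$

A sample from $\nu$ would single out one verified task. We replace $\nu$ by a more diffuse distribution that is almost as useful for every candidate policy. For $c\in\mathcal C$, define

$$\psi_c(i,h)=\mathbf 1\{c(z_{ih})=g(z_{ih})\}-\tfrac25,\qquad \psi_c(\bot)=0.$$

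Let $\Psi$ be the set of *distinct* functions $\psi_c$. With $u$ uniform on $\Omega$, the reset distribution is

$$\rho_\nu=\arg\min_\rho\left\{\frac1\gamma\mathrm{KL}(\rho\|u)+\frac1\beta\ln\sum_{\psi\in\Psi}e^{\beta\langle\rho-\nu,\psi\rangle}\right\}.\tag{2}$$

The solution has the form used in the analysis of GPO, namely on-policy steps reweighted by $e^{\gamma\cdot\text{score}}$. Here the score is imputed through the class. It is the weighted fraction of behaviors that would switch the action, minus $3/5$, and it is defined on unverified prompts too.

**Algorithm 1: S-GPO**

1. Give every $c\in\mathcal C$ weight 1.
2. For $t=1,\dots,T$:
   - Let $g_t$ be the weighted majority vote, with ties broken toward 0. Run it on the pool.
   - Label its trajectories on the verified tasks. Form $F_t$, and form $\nu_t$ by (1).
   - Draw $\omega_t\sim\rho_{\nu_t}$ using (2).
   - If $\omega_t=(i,h)$, halve the weight of every $c$ that agrees with $g_t$ at $z_{ih}$.
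3. Return $g_\tau$, where $\Pr[\tau=t]\propto e^{-|F_t|}$.

**Deployment.** We use the algorithm in two forms. In both, the pool is shuffled uniformly.

- *Test-time form.* The pool consists of the $n$ training prompts and the test prompt. The set $\mathcal C$ has one representative for each restriction of $\Pi$ to all states of these prompts. The test verifier is never called.
- *Stand-alone form.* The pool consists of the training prompts and $N-n$ unverified prompts. The set $\mathcal C$ is built in the same way from $N$ further unverified prompts. The returned policy is deployed with no more verifier calls.

In both forms we take $L=d\log_2(N2^H+1)$. One run uses at most $2mHnT$ verified rollouts.

## 5 Theoretical Analysis

### 5.1 Online learning from critical steps

**Assumption 5.1 (Critical-step realizability).** Some $\pi^\circ\in\Pi$ respects a random task with probability at least $1-\eta$.

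This assumption puts no condition on $\pi^\circ$ at noncritical states. If $Q$ belongs to a known function class, as in [1], the greedy policies of that class satisfy it with $\eta=0$. The assumption is weaker than value realizability, since the locations and sizes of the advantages may be unlearnable.

**Theorem 5.2.** *Suppose Assumption 5.1 holds.*

*(a) With $n\ge2$ verified tasks and no other training data, the test-time form satisfies*

$$\mathbb E\,J(\hat\pi)\ \ge\ J_p-28\eta-C\,\frac{d\sqrt{H+\log n}\,\log(nH)}{n},$$

*where $C$ is an absolute constant.*

*(b) For every $\epsilon\in(0,1)$, with $n=\tilde O(d\sqrt H/\epsilon)$ verified tasks and $\tilde O(dH/\epsilon^2)$ unverified prompts, the stand-alone form returns a deterministic policy satisfying*

$$\mathbb E\,J(\hat\pi)\ \ge\ J_p-112\eta-\epsilon.$$

*It uses $\mathrm{poly}(d,H,1/p,1/\epsilon)$ rollouts in total.*

No coverage of the learner's iterates is required. If $\Pi$ is finite, taking $\mathcal C=\Pi$ gives the same guarantee with

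$$n=\tilde O\big(\sqrt{d\log|\Pi|}/\epsilon\big).$$

This is the geometric mean of the rate $d/\epsilon$ for learning from complete traces and the rate $\log|\Pi|/\epsilon$ for maximizing empirical reward.

The proof uses two different measures of the class. On entire trees, it has $2^{\tilde O(dH)}$ behaviors, so $T=\tilde O(dH)$ updates suffice. On the current trajectories, it has only $2^{\tilde O(d)}$ behaviors. As a result, the KL influences of all verifiers on one reset sum to $\tilde O(d/k)$. The expected number of leave-one-out errors is therefore $\tilde O(k+Td/k)$, which is $\tilde O(d\sqrt H)$ for our choice of $k$. Details are in Appendices A.1–A.4.

The temperature controls both effects. Increasing $\gamma$ makes a reset more accurate, but the bound on each verifier's influence grows linearly with $\gamma$. A logarithmic value is enough for accuracy.

### 5.2 Preference optimization over reasoning segments

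Now let each of the $H$ actions be an arbitrary reasoning segment. A *preference model* maps a comparison $(s,a,a')$ to a bit naming the winner. It defines a policy as follows: at each state, draw $B$ candidates from $\pi_{\rm ref}$ and take the winner of a knockout tournament.

Let $B\ge2$ be the smallest power of two such that $B^He^{-Bp/(2H)}\le\epsilon/2$. Then $B=\tilde O(H^2/p)$.

**Theorem 5.3.** *Let $\Pi$ be a class of preference models of VC dimension at most $d$. Suppose one member, with probability at least $1-\eta$ over the task, chooses the better segment in every comparison with*

$$|A(s,a)-A(s,a')|>\frac{p}{12H\log_2B}.$$

*Then either form of S-GPO, applied to comparisons, achieves $\mathbb E\,J(\hat\pi)\ge J_p-O(\eta)-\epsilon$ with $\tilde O(d\sqrt H/\epsilon)$ verified tasks. A run uses $\mathrm{poly}(d,H,1/p,1/\epsilon)$ rollouts and unverified prompts.*

The bound does not depend on the number or length of possible segments. The proof is in Appendix A.5.

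## 6 Ablation by Lower Bounds

### 6.1 Removing critical steps or voting

An *outcome-level* learner sees, for each training task, its prompt and the reward of the trajectory of every $\pi\in\Pi$. Its output is unrestricted. This covers every rule that depends on the verifiers only through the per-problem rewards of policies in $\Pi$.

A *single-model* learner sees the training verifiers in full, and hence all advantages. It must answer using a member of $\Pi$, which may be random and may depend on the test prompt.

**Theorem 6.1.** *Let $d\ge3$, $H\ge5$ and $0<\epsilon\le1/16$, and let $\pi_{\rm ref}$ be uniform. There is a class of VC dimension at most $d$ with the following property. For every outcome-level or single-model learner using*

$$n\le\frac{\lfloor d/3\rfloor(H-4)}{32\epsilon}$$

*tasks, some task distribution has $\eta=0$, $J_{1/4}=1$ and $\mathbb E\,J(\hat\pi)\le1-\epsilon$. This holds even when the prompt distribution is known.*

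Unverified prompts therefore cannot account for the gain in Theorem 5.2 by themselves.

### 6.2 Removing stable selection

*Direct aggregation* is the natural loop in the style of DAgger [18]. It plays the majority vote of all policies consistent with its dataset. In each round, it adds any nonempty set of critical steps at which this vote errs on the training tasks, with their exact labels.

**Theorem 6.2.** *Suppose $H\ge(n+2)\log_2(8n)+2$, and let $\pi_{\rm ref}$ be uniform. There are a finite class of VC dimension at most 2 and a task distribution with $\eta=0$ and $J_{1/2}=1$ on which every iterate of direct aggregation with $n$ tasks has $J\le1/2$.*

In this example, the vote's noncritical actions spell out the training prompts on which it has been corrected. The proofs are in Appendices A.6 and A.7.

## 7 Discussion and Limitations

**Computation.** We bound verified problems and rollouts. Algorithm 1 also enumerates behaviors of the class, which takes exponential time in general.

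**The exponent.** We do not claim that $\sqrt H$ is optimal among algorithms with polynomially many rollouts. Our lower bounds apply only to the learners defined in Section 6. The gain also disappears when $\log|\Pi|$ is already close to $d$.

**The assumption.** Assumption 5.1 includes critical prefixes that $\pi^\circ$ would not itself generate. Success along its own trajectory would not suffice. A verifier that checks only the last bit reveals exactly the end-to-end label, so the $\Omega(dH)$ lower bound of [5] would then apply to learning from the verified tasks.

## 8 Conclusion

For every VC class that can represent the critical decisions, MC advantages allow learning from $\tilde O(d\sqrt H/\epsilon)$ verified problems with polynomially many rollouts. Outcome-level learning needs order $dH/\epsilon$ in the worst case. The saving comes from reusing each verifier many times, through reset states that reveal little about any one of them.

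## A Theory

We regard the MC estimates at all states of every task as sampled in advance. This has the same distribution as sampling them on demand. For unverified and test tasks, the estimates appear only in the analysis. Tasks together with their labels are thus independent and identically distributed.

### A.1 From labels to reward

Call the labelling of a task *accurate* if every estimate is within $\delta$ of $\Delta(s)$.

**Lemma 1.** *A labelling is accurate with probability at least $1-1/n$. For an accurate labelling:*

*(a) a policy that respects the task agrees with all its labels;*

*(b) if $V(x)\ge p$, every deterministic policy that does not err earns reward 1.*

*Proof.* By Hoeffding's inequality, each estimate is inaccurate with probability at most $2e^{-m\delta^2}$. A union bound over fewer than $2^H$ states proves the first claim.

At a labelled state, $|\Delta(s)|>\delta$ and the label is the better action. This proves (a).

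At an unlabelled state, $|\Delta(s)|\le3\delta$. A policy that does not err therefore satisfies

$$V(s_{h+1})\ge\max_aQ(s_h,a)-3\delta\ge V(s_h)-3\delta$$

at every step. Its terminal reward is at least $p-3H\delta=p/4>0$, and so equals 1. ∎

### A.2 Accuracy and stability of one reset

**Lemma 2.** *Fix $\Psi$. For all distributions $\nu,\nu'$ on $\Omega$:*

*(a) $\langle\rho_\nu,\psi\rangle\le\langle\nu,\psi\rangle+\frac1{10}$ for every $\psi\in\Psi$;*

*(b) $\mathrm{KL}(\rho_\nu\|\rho_{\nu'})\le\frac{\gamma\beta}{4}\,\mathrm{TV}(\nu,\nu')^2$.*

*Proof.* Let $\Phi_\nu$ be the objective in (2). It is continuous and strictly convex, so its minimizer is unique. Sauer's lemma gives $|\Psi|\le|\Omega|^d$. Hence

$$\langle\rho_\nu-\nu,\psi\rangle\le\Phi_\nu(\rho_\nu)\le\Phi_\nu(\nu)\le\frac{\ln|\Omega|}{\gamma}+\frac{\ln|\Psi|}{\beta}\le\frac1{10}.$$

This proves (a).

For (b), write $\rho=\rho_\nu$. The derivative of $v\ln v$ tends to $-\infty$ at zero, while the second term of $\Phi_\nu$ has bounded gradient. Thus $\rho$ has full support, and the first-order conditions give

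$$\rho(\omega)\propto e^{-\gamma\bar\psi(\omega)},\qquad \bar\psi=\sum_{\psi\in\Psi}q(\psi)\psi,\qquad q(\psi)\propto e^{\beta\langle\rho-\nu,\psi\rangle}.$$

Define $\rho',\bar\psi',q'$ from $\nu'$ in the same way. Let

$$D(P,P')=\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)=\langle P-P',\ln P-\ln P'\rangle.$$

Normalizing constants cancel in this expression, so

$$\frac{D(\rho,\rho')}{\gamma}=-\langle\rho-\rho',\bar\psi-\bar\psi'\rangle,$$

$$\frac{D(q,q')}{\beta}=\langle(\rho-\rho')-(\nu-\nu'),\bar\psi-\bar\psi'\rangle.$$

Adding the two identities gives

$$\frac{D(\rho,\rho')}{\gamma}+\frac{D(q,q')}{\beta}=-\langle\nu-\nu',\bar\psi-\bar\psi'\rangle.\tag{3}$$

Put $a=\mathrm{TV}(\nu,\nu')$ and $v=\mathrm{TV}(q,q')$. All functions in $\Psi$ take values in $[-2/5,3/5]$, an interval of length one. Thus $\|\bar\psi-\bar\psi'\|_\infty\le v$, and the right side of (3) is at most $2av$. Pinsker's inequality gives $D(q,q')\ge4v^2$. Therefore

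$$D(\rho,\rho')\le\gamma\left(2av-\frac{4v^2}{\beta}\right)\le\frac{\gamma\beta a^2}{4}.\qquad∎$$

### A.3 The leave-one-out bound

**Lemma 3.** *Fix the pool, its labels, the set $\mathcal C$, and $I\subseteq[N]$. Suppose some $c^\circ\in\mathcal C$ agrees with every label of all but $b$ tasks in $I$. Let $\hat g_S$ be the output of Algorithm 1 with verified set $S$. Then*

$$\sum_{i\in I}\Pr\big[\hat g_{I\setminus\{i\}}\text{ errs on task }i\big]\le17k+28b.$$

*Proof.* Let $P$ be the law of the transcript $(\omega_1,\dots,\omega_T)$ with verified set $I$. Let $P_i$ be its law with verified set $I\setminus\{i\}$.

Given $\omega_1,\dots,\omega_{t-1}$, the vote $g_t$, its trajectories, and the set $\Psi$ do not depend on the verified set. Throughout this proof, $F_t$ denotes the tasks in $I$ on which $g_t$ errs. It is a function of the transcript.

**Step 1: the run with all verifiers finds a good iterate.** Suppose there are $U$ updates, of which $M$ penalize $c^\circ$. Each update halves at least half of the total weight. Hence

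$$2^{-M}\le|\mathcal C|\,(3/4)^U.$$

Write $\psi_t^\circ$ for $\psi_{c^\circ}$ in round $t$. Since $\log_2(4/3)>2/5$, every transcript satisfies

$$\sum_{t=1}^T\psi_t^\circ(\omega_t)=M-\tfrac25U\ge-L.\tag{4}$$

The policy $c^\circ$ agrees with $g_t$ at no more than $b$ of the mistakes recorded in $\nu_t$. Whenever $|F_t|\ge k+5b$, it follows that

$$\langle\nu_t,\psi_t^\circ\rangle\le\frac{b-\frac25|F_t|}{k+|F_t|}\le-\frac15.$$

By Lemma 2(a), the conditional mean of $\psi_t^\circ(\omega_t)$ under $P$ is then at most $-1/10$.

Suppose $|F_t|\ge k+5b$ in every round. By (4), the martingale obtained by centering the terms $\psi_t^\circ(\omega_t)$ ends at or above $T/10-L\ge T/20$. Each increment lies in a predictable interval of length one. The Azuma–Hoeffding inequality bounds the probability of this event by $e^{-T/200}\le1/N$. Since $|F_t|\le N$,

$$\mathbb E_P\min_t|F_t|\le k+5b+1.$$

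Let $p_t\propto e^{-|F_t|}$. The entropy of $(p_t)$ is at most $\ln T$, so $\sum_tp_t|F_t|\le\min_t|F_t|+\ln T$. Define

$$\varphi_i=\sum_tp_t\mathbf 1\{i\in F_t\}\in[0,1].$$

We have shown that

$$\sum_{i\in I}\mathbb E_P\varphi_i\le k+5b+1+\ln T.\tag{5}$$

**Step 2: the verifiers have small total influence.** Fix a transcript prefix. Removing a verifier outside $F_t$ leaves $\nu_t$ unchanged. Removing one inside $F_t$ changes $\nu_t$ by at most $1/(k+|F_t|)$ in total variation.

By Lemma 2(b), the conditional KL divergences in round $t$, summed over $i\in I$, are at most

$$\frac{\gamma\beta}{4}\cdot\frac{|F_t|}{(k+|F_t|)^2}\le\frac{\gamma\beta}{16k}.$$

The chain rule and the definition of $k$ give

$$\sum_{i\in I}\mathrm{KL}(P\|P_i)\le\frac{T\gamma\beta}{16k}=k.\tag{6}$$

**Step 3: transfer to the run without verifier $i$.** Removing $i$ decreases each $|F_t|$ by zero or one. For a fixed transcript, the probability of returning $g_t$ is therefore at most $e\,p_t$. Thus

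$$\Pr[\hat g_{I\setminus\{i\}}\text{ errs on }i]\le e\,\mathbb E_{P_i}\varphi_i.$$

Pointwise, $P_i\le2P+2(\sqrt{P_i}-\sqrt P)^2$. Also, $\sum(\sqrt{P_i}-\sqrt P)^2\le\mathrm{KL}(P\|P_i)$. Since $0\le\varphi_i\le1$,

$$\mathbb E_{P_i}\varphi_i\le2\,\mathbb E_P\varphi_i+2\,\mathrm{KL}(P\|P_i).$$

Summing over $i$ and applying (5) and (6) gives the bound $2e(2k+5b+1+\ln T)$. Finally, $1+\ln T\le2\sqrt T\le k$, so this is at most $17k+28b$. ∎

### A.4 Proof of Theorem 5.2

In both forms,

$$T=O\big(d(H+\log N)\big),\qquad k=O\big(d\sqrt{H+\log N}\,\log(NH)\big).\tag{7}$$

**Part (a).** Take $N=n+1$ and $I=[N]$. Given the shuffled pool and its labels, the test index is uniform in $I$. Let $c^\circ$ represent $\pi^\circ$ on the pool. By Assumption 5.1 and Lemma 1(a), $\mathbb Eb\le N(\eta+1/n)$.

Lemma 3 bounds the probability of erring on the test task by

$$\frac{17k}{n+1}+28\left(\eta+\frac1n\right).$$

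By Lemma 1(b), the success probability is at least $J_p$ minus this quantity minus $1/n$. Substituting (7) proves (a).

**Part (b).** We first bound the cost of replacing $\Pi$ by $\mathcal C$. We use the $\epsilon$-net theorem in the following form [19]. If a family of sets has growth function $\Gamma$, then $N$ independent points miss some member of probability greater than $\xi$ with probability at most $2\Gamma(2N)2^{-\xi N/2}$.

Apply this to the sets

$$\{x:\ \pi\text{ and }\pi^\circ\text{ differ at some state of }x\},\qquad\pi\in\Pi.$$

Their growth function satisfies $\Gamma(j)\le(j2^H+1)^d$. Integrating the tail shows that the representative $c^\circ$ of $\pi^\circ$ differs from it on a fresh prompt with probability

$$\eta'=O\big(d(H+\log N)/N\big),$$

averaged over the construction of $\mathcal C$.

Next, choose $i$ uniformly among the unverified pool indices and set $I=S\cup\{i\}$. Given the pool, its labels and $I$, the index $i$ is uniform in $I$. Lemma 3 shows that the output $\hat g$ errs on task $i$ with probability at most

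$$\alpha=\frac{17k}{n+1}+28\left(\eta+\eta'+\frac1n\right).$$

If $M(g)$ counts the pool tasks on which $g$ errs, then $\mathbb EM(\hat g)\le n+N\alpha$.

It remains to pass from the pool to a fresh task. Let $\operatorname{err}(g)$ be the probability that $g$ errs on a fresh task, and condition on $\mathcal C$. For each $\sigma\in\Omega^T$, let $g_\sigma$ be the vote obtained by performing the updates in $\sigma$. The output is one of these policies, since a shorter transcript can be padded with $\bot$.

The policy $g_\sigma$ depends only on the at most $T$ prompts named in $\sigma$. The other pool tasks are independent of it. Since $1-e^{-1}>1/2$,

$$\mathbb E\exp\left(\frac{N-T}{2}\operatorname{err}(g_\sigma)-M(g_\sigma)\right)\le1.$$

Summing over $\sigma$ and applying Jensen's inequality gives

$$\frac{N-T}{2}\,\mathbb E\operatorname{err}(\hat g)\le n+N\alpha+T\ln|\Omega|.$$

For $N\ge2T$, Lemma 1(b) now yields

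$$\mathbb EJ(\hat g)\ge J_p-112\eta-O\left(\frac kn+\eta'+\frac{n+T\ln|\Omega|}{N}\right).$$

By (7), the last term is at most $\epsilon$ for suitable $n=\tilde O(d\sqrt H/\epsilon)$ and $N=\tilde O((n+dH)/\epsilon)$. The rollout bound follows from Section 4.

For finite $\Pi$, take $L=\log_2|\Pi|$ and $\eta'=0$ throughout. ∎

### A.5 Proof of Theorem 5.3

Attach to each prompt a depth-$H$ tree in which every internal node has $B$ independent candidates drawn from $\pi_{\rm ref}$. The tree is generated on demand and needs no verifier. Regard it as part of the prompt.

Lemmas 2 and 3, and the counting arguments in A.4, use only two facts about states. Each prompt has a bounded number of them, and running a policy produces a fixed-length list of them determined by the policy and the prompt.

Both facts hold for comparisons. A prompt has at most $2^\Lambda$ comparisons, where $\Lambda=(H+2)\log_2B$. A run consults $W=H(B-1)$ of them. We therefore use $\Lambda$ in place of $H$ in $m$ and $L$, and $W$ in place of $H$ in $\Omega$. Label a comparison by estimating its advantage difference, with $\delta=p/(12H\log_2B)$.

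The argument in A.4 shows that $\tilde O(d\sqrt\Lambda/\epsilon)$ verified tasks make the probability of erring or having an inaccurate labelling at most $O(\eta)+\epsilon/2$. It remains to replace Lemma 1(b).

Put $\xi=p/(2H)$, and call a candidate *good* if $Q(s,a)\ge V(s)-\xi$. If $V(s)<\xi$, every candidate is good. Otherwise, the probability $q$ of a good candidate satisfies $V(s)\le q+V(s)-\xi$, so $q\ge\xi$. There are at most $B^H$ internal nodes. Hence every node has a good candidate except with probability $B^He^{-B\xi}\le\epsilon/2$.

Suppose this event holds, the labelling is accurate, and the policy does not err. Each match loses at most $3\delta$ relative to the better contestant. By induction on the bracket, the winner is within $3\delta\log_2B$ of the best candidate. Each step thus decreases the value by at most

$$\xi+3\delta\log_2B=\frac{3p}{4H}.$$

If $V(x)\ge p$, the terminal reward is positive and therefore equals 1. ∎

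### A.6 Proof of Theorem 6.1

Let $K=H-4$ and $d'=\lfloor d/3\rfloor$. Each prompt $x\in[d']$ has probability $16\epsilon/d'$. The remaining probability goes to a prompt on which every trajectory succeeds and every policy plays 0.

**The class.** A policy has separate parameters $(w,b)\in\{0,1\}^K\times\{0,1\}$ for each $x\in[d']$. At a prefix $y$ of length less than $K$, it plays 1 exactly when $y1$ is a prefix of $w$. After a word $v\in\{0,1\}^K$, its actions at the last four positions are

$$(1,1,0,0)\ \text{ if }v=w,\qquad(b,1-b,0,0)\ \text{ otherwise.}$$

Fix $x$ and $b$. At any state, the set of words $w$ that play 1 is either empty or consists of all extensions of one string. Any two such sets are nested or disjoint, so this subclass has VC dimension at most 1.

The two values of $b$ together give at most 10 patterns on four states. The VC dimension is thus at most 3 per prompt, and at most $d$ overall.

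**The tasks.** For each prompt, draw hidden parameters $(w^*,b^*)$ uniformly and independently. To draw a task on that prompt, form a set $U$ that contains $w^*$ and contains each other word independently with probability $1/2$. A trajectory starting with the word $v$ is scored as follows.

- If $v\in U$, it succeeds exactly when its last two actions are $(0,0)$.
- If $v\notin U$, it succeeds exactly when the two actions after $v$ are $(b^*,1-b^*)$.

Every word has value $1/4$, so the first $K$ steps are noncritical and $J_{1/4}=1$. The policy with parameters $(w^*,b^*)$ takes the better action at all remaining critical states, so $\eta=0$. A policy with parameters $(w,b)$ succeeds exactly when $w\in U$.

**The bound.** Suppose the training set contains $j$ tasks for the test prompt. Given their sets $U$ and the bit $b^*$, the word $w^*$ is uniform on the intersection $G$ of those sets. Moreover,

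$$|G|\sim1+\mathrm{Bin}(2^K-1,2^{-j}).$$

The inequality $\mathbb E[1/(1+\mathrm{Bin}(M,q))]\le1/((M+1)q)$ shows that any learner writes $w^*$ with probability at most $2^{j-K}$. This is at most $1/2$ when $j<K$.

A different word lies outside the test set $U$ with probability $1/2$. In that case a single-model learner fails. An outcome-level learner fails with conditional probability at least $1/2$, since $b^*$ is independent of its observations, of $w^*$, and of all the sets $U$.

Either learner therefore fails with probability at least $1/8$ when $j<K$. By Markov's inequality and the bound on $n$, we have $\Pr[j<K]\ge1/2$. The total failure probability is at least

$$16\epsilon\cdot\frac12\cdot\frac18=\epsilon.$$

Some fixed choice of hidden parameters attains at least this average. ∎

### A.7 Proof of Theorem 6.2

Let $q$ be the smallest power of two exceeding $2n$, so that $2n+2\le q\le4n$. Prompts are uniform on $\{2,\dots,q-1\}$. Put $D=n+2$.

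A trajectory first writes, in binary, an integer $v$ with $D$ digits in base $2q$. It then takes two actions $a,a'$. Any further steps are ignored by the verifier, and all policies play 0 on them.

**The tasks.** If $x$ is a digit of $v$, the reward is $1-a'$. Otherwise, the reward is $a$. Every word has value $1/2$, so the steps that write $v$ are noncritical.

**The class.** The policy $\pi^\circ$ plays 1 while writing $v$, and then plays $(a,a')=(1,0)$. It respects every task.

Let $\ell(v)$ be the place value of the leftmost zero digit of $v$, or 0 if there is none. For each integer $w\in[0,2(2q)^{D-1})$, include a policy $\pi_w$ defined as follows.

- At a prefix $y$ of the word, it plays 1 exactly when $w\ge y10\cdots0$.
- After the word $v$, it plays $a=1$ exactly when $w\in[v,v+2x\ell(v))$.
- It always plays $a'=0$.

At every state, the integers $w$ that play 1 form an interval. Three bounded intervals produce at most six patterns, and $\pi^\circ$ adds at most one. The VC dimension is therefore at most 2.

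**The iterates.** We prove the following by induction. After $j$ rounds, the consistent policies are $\pi^\circ$ and the $\pi_w$ with $w\in[v-s,v+s)$, where:

- $v$ has digits $(1,x_1,\dots,x_j,0,\dots,0)$ for distinct training prompts $x_1,\dots,x_j$;
- $s\ge2q\,\ell(v)$.

Initially this holds with $v=s=(2q)^{D-1}$.

Under the invariant there are $2s+1$ voters. At a prefix with threshold $\theta=y10\cdots0$, a majority plays 1 exactly when $\theta\le v$. The vote therefore writes $v$.

At the next step, $2x\ell(v)+1\le s$ voters play 1. The vote thus plays $(a,a')=(0,0)$. It succeeds exactly on the prompts $x_1,\dots,x_j$, and on every other prompt its only mistake is the action $a$.

Add any nonempty set of these mistakes, and let $x$ be the smallest prompt among them. The surviving integers form

$$[v,\ v+2x\ell(v))\subseteq[v-s,\ v+s).$$

The new midpoint is $v+x\ell(v)$, which appends the digit $x$. The new radius is $x\ell(v)\ge\ell(v)$, and $\ell(v)$ is $2q$ times the new place value. Since there are at most $n$ rounds, a zero digit always remains. This preserves the invariant.

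Every iterate therefore succeeds on at most $n$ of the $q-2\ge2n$ prompts. ∎
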